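# On sharp constants in the degree-of-separation condition for high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider Gaussian linear regression with $p$ features, $p_0$ of them informative. Shen, Pan, Zhu and Zhou (2013) proved that the constrained $L_0$-method is selection consistent when the degree of separation is at least $d\sigma^2\log p/n$ with $d>36$. We study how far $d$ can be lowered in the worst case over fixed designs, when $p_0$ is known, $p_0=p^{\vartheta+o(1)}\le p/2$ and $n\gg p_0\log p$. For the constrained $L_0$-method the critical constant is exactly $2(1+\sqrt{1+\vartheta})^2$, which rises from $8$ to $6+4\sqrt2$. A selector that also knows $\sigma$ and $d$ does strictly better at every $\vartheta$. For $d>8$, a consistent selector exists on every design. The constant $8$ cannot be lowered when $\vartheta\ge1/2$, and in that range we also find the exact error exponent. The best constant is $4$ when $\vartheta=0$; for $0<\vartheta<1/2$ we obtain only bounds. The selector is obtained nonconstructively, through an optimal transport argument.

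**Keywords** Best subset selection · Constrained regression · Degree of separation · Minimax selection · Optimal transport

## 1 Introduction

Informative features can be identified only when the true model stands far enough from its competitors. The order of the required distance is well understood. Its constant is known mainly for special designs, although this constant governs the exponent in the number of features that can be handled. This paper studies the constant with no condition on the design.

We observe

$$Y=X\beta^0+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where $X$ is a fixed $n\times p$ matrix, $A_0=\{j:\beta_j^0\ne0\}$ and $p_0=|A_0|\ge1$. Let $P_B$ be the projection onto the span of the columns indexed by $B$. The degree of separation is

$$C_{\min}(\beta^0,X)=\min_{B\ne A_0,\ |B|\le p_0}\frac{\|(I-P_B)X\beta^0\|^2}{n|A_0\setminus B|},$$

and the condition under study is

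$$C_{\min}(\beta^0,X)\ge d\,\sigma^2\frac{\log p}{n}.\tag{2}$$

Building on Shen et al. (2012), Shen et al. (2013) gave (2) as a necessary condition, with a design-dependent constant of at most $1/4$. They proved that $d>36$ suffices for the constrained $L_0$-method, that is, best subset selection with $p_0$ features, and that $d>40$ suffices for its truncated $L_1$ surrogate. Guo et al. (2020) studied a closely related identifiability margin, and Roy et al. (2023) refined it by complexity measures of the design. Both give necessary and sufficient conditions for best subset selection with unspecified constants. For random designs, Wainwright (2009) analyzed the same method, and Gao and Aragam (2025) proved it optimal in order.

Sharp constants have required more structure. For an orthogonal design with $p_0=p^{\vartheta+o(1)}$, the critical value of $d$ is $2(1+\sqrt\vartheta)^2$; see Butucea et al. (2018). Roy et al. (2022) showed that best subset selection attains the value $2$ for independent Gaussian designs with at most logarithmic sparsity. For sparse Gram matrices, Ji and Jin (2012) and Jin et al. (2014) found exact phase diagrams under Hamming loss, in which $L_0$-regularization is suboptimal. Gao et al. (2023) improved on best subset selection in structural equation models by enforcing a known lower bound on the coefficients. To our knowledge, the critical constant in (2) over arbitrary designs was not known, either for the constrained method or for the best method.

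Our asymptotic statements concern the regime

$$p\to\infty,\qquad p_0\le p/2,\qquad \frac{\log p_0}{\log p}\to\vartheta\in[0,1],\qquad \frac{n}{p_0\log p}\to\infty.\tag{3}$$

The condition on $n$ is needed only for the lower bounds. The worst-case critical values of $d$ are as follows.

| | $\vartheta=0$ | $0<\vartheta<1/2$ | $1/2\le\vartheta\le1$ |
|---|---|---|---|
| Best selector, given $p_0,\sigma,d$ | $4$ | between $4+8\sqrt{\vartheta(1-\vartheta)}$ and $8$ | $8$ |
| Constrained $L_0$-method, given $p_0$ | $8$ | $2(1+\sqrt{1+\vartheta})^2$ | $2(1+\sqrt{1+\vartheta})^2$ |

The first main result is that $d>8$ suffices for every design and every sparsity. The orthogonal design already forces the constant $8$ as $\vartheta\to1$. Thus arbitrary collinearity does not raise the constant needed to cover all sparsity levels, although it makes that constant necessary from $p_0=\sqrt p$ onward.

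The second main result is that the constrained $L_0$-method falls short of this. Its constant $36$ can be replaced by $6+4\sqrt2\approx11.66$, and by nothing smaller that is valid for all $\vartheta$. In the extremal design for $\vartheta>0$, every exchange of one feature fits badly, and the method fails through a simultaneous exchange of many.

Section 2 gives the lower bound for all selectors, and Section 3 the upper bounds. Section 4 treats the constrained methods. Proofs are in the appendix.

## 2 Necessary conditions

Let $\mathcal B(X,d)$ be the set of $\beta^0$ that have exactly $p_0$ nonzero coordinates and satisfy (2). It is one layer of the $L_0$-band of Shen et al. (2013). Define

$$R(X,d)=\inf_{\hat A}\ \sup_{\beta^0\in\mathcal B(X,d)}P(\hat A\ne A_0).$$

The selector $\hat A$ may be randomized and may depend on $X,p_0,\sigma$ and $d$. A supremum over the empty set is zero. Put

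$$\underline d(\vartheta)=\begin{cases}4(\sqrt\vartheta+\sqrt{1-\vartheta})^2,&0\le\vartheta\le1/2,\\ 8,&1/2\le\vartheta\le1.\end{cases}$$

**Theorem 1** (Necessity for any selector) *Under* (1) *and* (3), *for each fixed $d>0$ there are designs $X$ with columns of norm $\sqrt n$ such that:*

(A) *If $d<\underline d(\vartheta)$, then $R(X,d)\to1$.*

(B) *If $d>8$ and $d\ge16(1-\vartheta)$, then $R(X,d)\ge p^{1-d/8-o(1)}$.*

The design consists of $p_0$ orthogonal blocks of nearly parallel features. Selection within a block amounts to decoding nearly orthogonal signals, and the two branches of $\underline d$ reflect the classical error exponent for that problem (Gallager 1968). Theorem 1 concerns a least favorable design; particular designs can be much easier. It applies all the more when $p_0$ is unknown.

## 3 Sufficient conditions

The next bounds are nonasymptotic and place no restriction on $n$ or $X$.

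**Theorem 2** (Error bound for the best selector) *There is an absolute constant $c>0$ with the following property. Under* (1), *for every $X$, $p\ge3$, $p_0\ge1$ and $d>0$,*

$$R(X,d)\le\frac1{e^t-1}$$

*whenever $t$ is positive and equals either of*

(A) $t=(d/8-1)\log p-c\,d\,(\log p)^{5/6}$;

(B) $t=\frac1{32}\big(\sqrt{d\log p}-2\sqrt{\log p}-6\big)_+^2-\log p_0$.

Theorems 1 and 2 together give the following.

**Corollary 1** *Assume* (1) *and* (3), *and fix $d$.*

(A) *If $d>8$, or if $\vartheta=0$ and $d>4$, then $\sup_XR(X,d)\to0$. If $d<\underline d(\vartheta)$, then $\sup_XR(X,d)\to1$.*

(B) *If $d>8$ and $d\ge16(1-\vartheta)$, then $\sup_XR(X,d)=p^{1-d/8+o(1)}$.*

Theorem 2(A) does not involve $p_0$. A union bound over exchanges of $k$ features pays $k\log p$ for the features added and $k\log p_0$ for those deleted. The second charge can be avoided because the competitors must satisfy (2) as well. Competitors that add the same features but delete different ones are separated from each other, and this extra separation pays for their number. The difficulty is that their coefficients on the shared features are arbitrary. The proof handles this by transporting the conditional law of the noise to a Gaussian law.

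The selector comes from a minimax theorem, and we make no claim about computing it. The proof uses the fact that all candidates have the same size. We do not know whether $d>8$ suffices when only an upper bound on $p_0$ is given.

## 4 Constrained method

### 4.1 Constrained $L_0$-method

Let $\hat\beta^{L_0}$ be any global minimizer of

$$\|Y-X\beta\|^2\quad\text{subject to}\quad\sum_{j=1}^pI(\beta_j\ne0)\le K.\tag{4}$$

Let $\hat\beta^{ol}$ be the least squares estimator on $A_0$, which is unique when $C_{\min}>0$. Write $\mathrm{RSS}(B)=\|(I-P_B)Y\|^2$ and

$$d_{L_0}(\vartheta)=2\big(1+\sqrt{1+\vartheta}\big)^2.$$

**Theorem 3** (Error bound for a global minimizer of (4)) *Under* (1), *let $K=p_0$ and $t>0$. If*

$$\sqrt{nC_{\min}}/\sigma>2+\sqrt{2\log p+2t}+\sqrt{2\log(pp_0)+2t},$$

*then $P(\hat\beta^{L_0}\ne\hat\beta^{ol})\le2/(e^t-1)$. In particular, under* (3) *and for fixed $d>d_{L_0}(\vartheta)$, this probability tends to zero uniformly over $X$ and $\beta^0\in\mathcal B(X,d)$.*

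Theorem 3 follows from a triangle inequality and a union bound. The next theorem shows that both can be asymptotically tight at once.

**Theorem 4** (Necessity for the constrained method) *Under* (1) *and* (3), *fix $0<d<d_{L_0}(\vartheta)$. There are designs $X$ with columns of norm $\sqrt n$, and $\beta^0\in\mathcal B(X,d)$, such that*

$$P\Big(\min_{|B|=p_0}\mathrm{RSS}(B)<\mathrm{RSS}(A_0)\Big)\to1.\tag{5}$$

On the event in (5), no value of $K$ makes (4) select $A_0$. Nor does any criterion that depends only on the model size and the residual sum of squares, and is strictly increasing in the latter. This includes $L_0$-regularization and the variants of BIC, however they are tuned.

By Corollary 1, every $\vartheta\in[0,1]$ therefore has an interval of $d$ on which some selector is uniformly consistent, while these methods fail on some design with probability tending to one.

### 4.2 Constrained truncated $L_1$-method

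Let $\hat\beta^T$ be any global minimizer of

$$\|Y-X\beta\|^2\quad\text{subject to}\quad\sum_{j=1}^p\min(|\beta_j|/\tau,1)\le p_0.\tag{6}$$

**Theorem 5** (Critical constant for (6)) *Assume* (1) *and* (3), *and fix $d>0$.*

(A) *If $d>d_{L_0}(\vartheta)$ and $\tau=o\big(\sigma\sqrt{\log p/(np_0)}\big)$, then $P(\hat\beta^T\ne\hat\beta^{ol})\to0$, uniformly over designs with columns of norm at most $\sqrt n$ and over $\beta^0\in\mathcal B(X,d)$.*

(B) *If $d<d_{L_0}(\vartheta)$, then in the example of Theorem 4, with probability tending to one, there is no $\tau>0$ for which $\hat\beta^T$ has support $A_0$.*

Thus the surrogate has the same critical constant as the constrained $L_0$-method.

## 5 Appendix

Throughout, $\sigma=1$ and $L=\log p$. Rescaling a nonzero column, and inversely its coefficient, changes neither $C_{\min}$, nor the law of $Y$, nor any $\mathrm{RSS}(B)$. So the examples need not be normalized. Unused rows are set to zero.

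We use the inequality of Slepian (1962) in the following form. If $q$ jointly Gaussian standard normal variables have pairwise correlations at most $\varrho\in[0,1]$, then their maximum is stochastically at least $\sqrt\varrho\,g_0+\sqrt{1-\varrho}\max_{1\le j\le q}g_j$, where the $g_j$ are independent $N(0,1)$.

**Lemma 1** *If $\nu/L\to\infty$, there are unit vectors $v_1,\dots,v_p\in\mathbb R^\nu$ with $\eta=\max_{i\ne j}|v_i^Tv_j|\to0$. For $\xi\sim N(0,I_\nu)$ and $q\le p$ with $\log q\sim L$, they satisfy $\max_{j\le q}v_j^T\xi=(1+o_P(1))\sqrt{2L}$.*

*Proof* Take independent entries $\pm\nu^{-1/2}$. By Hoeffding's inequality, $\eta\le\sqrt{6L/\nu}$ with positive probability. The maximum is bounded above by a union bound and below by Slepian's inequality. □

**Proof of Theorem 1** Split the features into $p_0$ blocks, each of size at least $q=\lfloor p/p_0\rfloor\ge2$. Give each block its own $\nu+1=\lfloor n/p_0\rfloor$ rows. On these rows its $j$th feature equals $(M,\gamma v_j)$, where $\gamma^2=(dL+1)/(2-2\eta)$; elsewhere it is zero. Let $\beta^0$ have coefficient one on a single feature of each block.

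A set $B$ that misses a block leaves a squared distance of at least $M^2$. Any other $B$ with $|B|\le p_0$ has one feature per block. Replacing feature $i$ by feature $j$ in a block contributes a squared distance that tends to $\gamma^2\|v_i-v_j\|^2\ge dL+1$ as $M\to\infty$. Hence all these $\beta^0$ satisfy (2) for large $M$.

Under the uniform prior on these vectors, the Bayes rule picks the nearest mean in each block. Suppose that $i$ is the true feature and $\xi$ is the noise in the block's last $\nu$ rows. The rule errs in that block if, for some $j\ne i$,

$$\frac{(v_j-v_i)^T\xi}{\|v_j-v_i\|}>\frac\gamma2\|v_j-v_i\|=(1+o(1))\frac{\sqrt{dL}}2.$$

The variables on the left have correlations $1/2+o(1)$. Fix $x,y$ with $x+y>\sqrt d/2$. By Slepian's inequality, for large $p$ each block errs with probability at least

$$\pi_p=P\big(g_0\ge x\sqrt{2L}\big)\,P\Big(\max_{1\le j<q}g_j\ge y\sqrt{2L}\Big).$$

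The blocks are independent, so $R(X,d)\ge1-(1-\pi_p)^{p_0}$. If $x,y>0$ and $y^2\ge1-\vartheta$, then

$$p_0\pi_p=p^{1-x^2-y^2+o(1)}.$$

For (A) with $\vartheta>0$, put $a=\min(\vartheta,1/2)$, and take $y=\sqrt{1-a}$ and $x$ slightly below $\sqrt a$. Then $p_0\pi_p\to\infty$. For $\vartheta=0$ we have $d<4$, so we may take $x<0$ and $y<1$, which gives $\pi_p\to1$. For (B), let $x=y$ decrease to $\sqrt d/4$. □

We now prepare for Theorem 2. For a random vector $V$, write $\|V\|_E=(E\|V\|^2)^{1/2}$. Let $H$ denote entropy and $I(\cdot\,;\cdot)$ mutual information. For a finite-valued $S$, let $D(V\mid S)$ be the Kullback–Leibler divergence of the conditional law of $V$ from $N(0,I_n)$, averaged over $S$. For finite-valued $T$, the chain rule gives

$$D(V\mid S,T)-D(V\mid S)=I(V;T\mid S)=H(T\mid S)-H(T\mid S,V).\tag{7}$$

**Lemma 2** *Let $D=D(V\mid S)<\infty$. There is a function $G$ of $(V,S)$, distributed as $N(0,I_n)$ and independent of $S$, such that*

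$$\|V-G\|_E^2\le2D,\qquad D\Big(\frac{V+G}2\,\Big|\,S\Big)\le\frac D2-\frac{\|V-G\|_E^2}8.\tag{8}$$

*If $N$ is an orthogonal projection of rank at most $k$ determined by $S$, then*

$$\|NV\|_E\le\sqrt k+\sqrt{2D}.\tag{9}$$

*Proof* For each value of $S$, apply the quadratic-cost optimal transport map from the conditional law of $V$ to $N(0,I_n)$ (Brenier 1991). The first inequality in (8) is that of Talagrand (1996).

By McCann (1997), the differential entropy of the midpoint of an optimal coupling is at least the average of the entropies of the endpoints. Up to a constant, the divergence from $N(0,I_n)$ is half the second moment minus the differential entropy. The parallelogram law now gives the second inequality.

Finally, $\|NV\|_E\le\|NG\|_E+\|V-G\|_E$ gives (9). □

The next lemma is a version of the pinning lemma of Eldan (2020), in the Gaussian-channel form of El Alaoui and Montanari (2022).

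**Lemma 3** *Let $b$ be a square-integrable random vector, $T$ a finite-valued variable, $\mathcal W_0$ a random element and $m\ge1$ an integer. On an extended probability space there is a random element $\mathcal W$, containing $\mathcal W_0$, such that*

$$H(T\mid\mathcal W)\ge H(T\mid\mathcal W_0)-\frac{\|b\|_E^2}{2m},\qquad \big\|N\big(b-E[b\mid\mathcal W]\big)\big\|_E^2\le km^2+\frac{\|b\|_E^2}m.$$

*The second bound holds for every random orthogonal projection $N$ of rank at most $k$ that is conditionally independent of $b$ given $\mathcal W$.*

*Proof* Let $S_i=b/m+\xi_i$, with new independent $\xi_i\sim N(0,I_n)$. Put $\mathcal W_r=(\mathcal W_0,S_1,\dots,S_r)$, $\Sigma_r=\mathrm{Cov}(b\mid\mathcal W_r)$ and $\Gamma_r=\Sigma_r^2(m^2I+\Sigma_r)^{-1}$.

Given $\mathcal W_r$, the best linear predictor of $b$ from $S_{r+1}$ has error covariance $\Sigma_r-\Gamma_r$. Hence $E\,\mathrm{Tr}\,\Gamma_r\le E\,\mathrm{Tr}\,\Sigma_r-E\,\mathrm{Tr}\,\Sigma_{r+1}$, and some $r<m$ has $E\,\mathrm{Tr}\,\Gamma_r\le\|b\|_E^2/m$. Take $\mathcal W=\mathcal W_r$. Since $\Sigma_r-\Gamma_r\preceq m^2I$, we get $E\,\mathrm{Tr}(N\Sigma_r)\le km^2+\|b\|_E^2/m$, which is the second bound.

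For the first, $I(T;S_1,\dots,S_r\mid\mathcal W_0)$ is at most the mean divergence of the law of $(S_1,\dots,S_r)$ given $b$ from the standard Gaussian law. That divergence is $r\|b\|_E^2/(2m^2)$. □

**Proof of Theorem 2** Randomized selectors form a convex, weak-* compact set, on which each error probability is affine and continuous. By the minimax theorem (Sion 1958), $R(X,d)$ is the supremum of the Bayes risks of finitely supported priors on $\mathcal B(X,d)$.

Fix such a prior. Draw $\beta$ from it, $Y$ from (1), and $\beta'$ from the posterior given $Y$. Let $A$ and $A'$ be the two supports. The Bayes risk is at most $\sum_{k\ge1}q_k$, where $q_k=P(|A\setminus A'|=k)$. It suffices to prove $q_k\le e^{-kt}$.

Fix $k$ with $q_k>0$, and put $\omega=-\log q_k$. *For the rest of the proof, the law of $(\beta,\beta',Y)$ is conditioned on $|A\setminus A'|=k$.* This law is still symmetric in $\beta$ and $\beta'$. Put

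$$\mu=X\beta,\qquad\mu'=X\beta',\qquad Z=Y-\mu,\qquad Z'=Y-\mu'.$$

Conditioning multiplies the joint density of $(\beta,Z)$ by at most $e^\omega$, so

$$D(Z\mid\beta)\le\omega.\tag{10}$$

*Part* (A). We may assume $d\ge8$, since $t>0$. We may also assume $\omega\le kdL/8$, since otherwise $\omega\ge kt$. Let

$$U=A\cup A',\qquad h=H(A'\mid\beta,U),\qquad D=D(Z\mid\beta,A')=D(Z'\mid\beta',A).$$

Both $H(U\mid\beta)$ and $h$ are at most $kL$. By (7) and (10),

$$D\le\omega+kL+h\le kdL.\tag{11}$$

Apply Lemma 2 to $Z$ given $(\beta,A')$, and to $Z'$ given $(\beta',A)$. This yields $Z=G+u$ and $Z'=G'+u'$, where $G$ and $G'$ are standard Gaussian and independent of $(\beta,A')$ and $(\beta',A)$, respectively. Let $N=P_U-P_A$, which has rank at most $k$, and put

$$x=\|Nu\|_E,\quad y=\|(I-N)u\|_E,\quad x'=\|Nu'\|_E,\quad y'=\|(I-N)u'\|_E.$$

By (8), $x^2+y^2\le2D$ and $x'^2+y'^2\le2D$. All four quantities are therefore $O(\sqrt{kdL})$. Below, $\mathcal E$ denotes a term $O(kdL^{5/6})$ with an absolute constant, which may change from line to line.

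*Step 1: separation of $\beta'$ from $A$.* By (2), $\|N\mu'\|^2\ge kdL$. Since $N\mu=0$, we have $N\mu'=N(u-u'+G-G')$. The projection $N$ is determined by either of $(\beta,A')$ and $(\beta',A)$, so $\sqrt{kdL}\le x+x'+2\sqrt k$. Hence

$$kdL\le2(x^2+x'^2)+\mathcal E.\tag{12}$$

*Step 2: entropy remaining at the midpoint.* Put $Z^\circ=G+u/2$ and $h^\circ=H(A'\mid\beta,U,Z^\circ)$. By (8),

$$D(Z^\circ\mid\beta,A')\le D/2-(x^2+y^2)/8.$$

Also $\|NZ^\circ\|_E\ge x/2-\sqrt k$, and $N$ is determined by $(\beta,U)$. So (9) gives

$$D(Z^\circ\mid\beta,U)\ge\tfrac12(x/2-2\sqrt k)_+^2\ge x^2/8-x\sqrt k.$$

Subtracting and using (7),

$$h-h^\circ\le D/2-x^2/4-y^2/8+\mathcal E.\tag{13}$$

*Step 3: separation between competitors.* Put $b=u/2-u'$, so that

$$\mu'=\mu+Z^\circ+b-G'.\tag{14}$$

Apply Lemma 3 with $T=A'$, $\mathcal W_0=(\beta,U,Z^\circ)$ and $m=\lceil L^{1/3}\rceil$. Write

$$\bar b=E[b\mid\mathcal W],\qquad h^*=H(A'\mid\mathcal W),\qquad\delta=km^2+\|b\|_E^2/m.$$

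Then $\delta=O(kdL^{2/3})$ and $h^*\ge h^\circ-\delta$.

Draw $(\tilde A,\tilde\mu,\tilde b,\tilde G)$ from the conditional law of $(A',\mu',b,G')$ given $\mathcal W$, conditionally independently of all previous variables. Then $\tilde A\subset U$ and $|\tilde A|=p_0$, so $\tilde N=P_U-P_{\tilde A}$ has rank at most $k$. Put $\kappa=E|A'\setminus\tilde A|$. Condition (2) for $\beta'$ gives

$$\|\tilde N\mu'\|_E^2\ge\kappa dL\ge8\kappa L.\tag{15}$$

The copy satisfies (14) with the same $\mu+Z^\circ$, and $\tilde N\tilde\mu=0$. Therefore

$$\tilde N\mu'=\tilde N(b-\bar b)-\tilde N(\tilde b-\bar b)+\tilde N\tilde G-\tilde NG'.\tag{16}$$

We bound the four terms in $\|\cdot\|_E$. By Lemma 3, the first is at most $\sqrt\delta$. Since $N$ is determined by $\mathcal W$, the second is at most

$$\|b-\bar b\|_E\le\|N(b-\bar b)\|_E+\|(I-N)b\|_E\le\sqrt\delta+y/2+y'.$$

The third equals $\|(P_U-P_{A'})G'\|_E\le\sqrt k$.

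For the fourth, put $F=k+\kappa L$. Given $(A',U)$, there are at most $2^k$ choices of $\tilde A\setminus A'$. If this set has size $j$, there are at most $p^j$ choices of $A'\setminus\tilde A$. Hence $H(\tilde A\mid\beta',A)\le F$. By conditional independence,

$$H(\tilde A\mid\beta',A,G')\ge H(\tilde A\mid\beta',A,G',\mathcal W)=H(\tilde A\mid\mathcal W)=h^*.$$

Since $D(G'\mid\beta',A)=0$, (7) gives $D(G'\mid\beta',A,\tilde A)\le F-h^*$. By (9), the fourth term is at most $\sqrt k+\sqrt{2(F-h^*)}$.

Combining these bounds with (15), (16) and $\sqrt{8F}\le\sqrt{8\kappa L}+3\sqrt k$, we obtain

$$\sqrt{8F}-\sqrt{2(F-h^*)}\le y/2+y'+2\sqrt\delta+5\sqrt k.$$

By the Cauchy–Schwarz inequality, the left side is at least $\sqrt{6h^*}$. Squaring gives

$$6h^\circ\le(y/2+y')^2+\mathcal E\le\tfrac34y^2+\tfrac32y'^2+\mathcal E.\tag{17}$$

*Step 4: cancellation of $h$.* Add six times (13) to (17), and use $y'^2\le2D-x'^2$. The terms in $y$ cancel, leaving

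$$6h\le6D-\tfrac32(x^2+x'^2)+\mathcal E.$$

By (11), $x^2+x'^2\le4(D-h)+\mathcal E\le4(\omega+kL)+\mathcal E$. Now (12) yields $kdL\le8(\omega+kL)+\mathcal E$. This is $\omega\ge kt$ for a suitable absolute $c$.

*Part* (B). Let $C=A\cap A'$, $\Pi=I-P_C$ and $\mathcal C=(C,P_CY)$. By (7) and (10),

$$D(Z\mid\beta,C)\le D_0:=\omega+k\log p_0.$$

We use the relative de Bruijn identity (Verdú 2010). For two laws with finite second moments, let $f_s$ and $g_s$ be their densities after convolution with $N(0,sI)$. Then $\int_0^\infty\!\int f_s\|\nabla\log(f_s/g_s)\|^2\,ds$ equals twice the divergence of the first law from the second.

For $s>0$ put $Y_s=\Pi(Y+\sqrt s\,\xi)$, with a new independent $\xi\sim N(0,I_n)$. For a function $S$ of $(\beta,\beta')$, write $E_S=E[\,\cdot\mid\mathcal C,S,Y_s]$ and $\rho_S=-E_S(\Pi\xi)/\sqrt s$. Differentiating the Gaussian convolution shows that $\rho_S$ is the gradient of the log density of $Y_s$ given $(\mathcal C,S)$, on the range of $\Pi$, evaluated at $Y_s$. Write $\rho_\emptyset$ when $S$ is constant, and put $r=\rho_\beta-(\Pi\mu-Y_s)/(1+s)$. Applying the identity conditionally gives

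$$\int_0^\infty\|\rho_{(A,A')}-\rho_\emptyset\|_E^2\,ds\le2H(A,A'\mid C)\le4kL,\qquad\int_0^\infty\|r\|_E^2\,ds\le2D_0.\tag{18}$$

By the tower property, $\rho_A-\rho_{A'}=(E_A-E_{A'})(\rho_{(A,A')}-\rho_\emptyset)$. A difference of two orthogonal projections has norm at most one, so

$$\|\rho_A-\rho_{A'}\|_E\le\|\rho_{(A,A')}-\rho_\emptyset\|_E.$$

Also $\rho_A=(E_A\Pi\mu-Y_s)/(1+s)+E_Ar$. Comparing $E_A\Pi\mu$ with the predictor $(P_A-P_C)Y_s$ and using (9), we get

$$\|E_A\Pi\mu-\Pi\mu\|_E\le\sqrt k+\sqrt{2D_0}+\sqrt{sk}.$$

The same statements hold for $A'$ by symmetry. Since $\|\Pi(\mu-\mu')\|^2\ge kdL$ by (2),

$$\frac{\sqrt{kdL}}{1+s}\le\|\rho_{(A,A')}-\rho_\emptyset\|_E+2\|r\|_E+\frac{2(\sqrt k+\sqrt{2D_0}+\sqrt{sk})}{1+s}.$$

Divide by $1+s$ and integrate over $s>0$. The Cauchy–Schwarz inequality and (18) give

$$\sqrt{kdL}\le2\sqrt{kL}+4\sqrt{2D_0}+(2+\pi)\sqrt k.$$

As $2+\pi<6$, this implies $\omega\ge kt$. □

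**Proof of Theorem 3** Let $B\ne A_0$ with $|B|\le p_0$, and put $k=|A_0\setminus B|\ge1$ and $U=A_0\cup B$. If $\mathrm{RSS}(B)\le\mathrm{RSS}(A_0)$, then $\|(P_U-P_B)Y\|\le\|(P_U-P_{A_0})\epsilon\|$. Hence

$$\sqrt{knC_{\min}}\le\|(P_U-P_{A_0})\epsilon\|+\|(P_U-P_B)\epsilon\|.\tag{19}$$

Both projections have rank at most $k$. For any such projection $N$, Gaussian concentration gives $P(\|N\epsilon\|>\sqrt k+\sqrt{2z})\le e^{-z}$. For given $k$ there are at most $p^k$ sets $U$ and at most $(pp_0)^k$ sets $B$. So, outside an event of probability at most $2\sum_{k\ge1}e^{-kt}$, the right side of (19) is at most

$$\sqrt k\,\Big(2+\sqrt{2L+2t}+\sqrt{2\log(pp_0)+2t}\Big)\tag{20}$$

for every $B$. Then (19) is impossible, and $\hat\beta^{L_0}=\hat\beta^{ol}$. For the last assertion, take $t=\sqrt L$. □

**Proof of Theorem 4** First let $\vartheta=0$, so that $d<8$. Give $p_0-1$ informative features one row each, with signal $M$. On the remaining $\nu+1$ rows, let the last informative feature be $(M,0)$, with coefficient one. Let the noninformative features be $(M,Wv_j)$ on these rows, where $W^2=dL+1$.

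Replacing the last informative feature by a noninformative one leaves squared distance $M^2W^2/(M^2+W^2)$. Every other competitor leaves at least $M^2$. So (2) holds for large $M$. The replacement by feature $j$ changes the residual sum of squares by at most $\epsilon_0^2+W^2-2Wv_j^T\xi$, where $(\epsilon_0,\xi)$ is the noise in these rows. By Lemma 1, the minimum over $j$ is $(d-2\sqrt{2d}+o_P(1))L$, which is negative with probability tending to one.

Now let $\vartheta>0$. Since $d<d_{L_0}(\vartheta)$, we can fix $\lambda$ with $1<\lambda<1+(1+\vartheta)^{-1/2}$, and then a large integer $k$, such that

$$\frac{2k}{k+1}\lambda^2(1+\vartheta)>d,\qquad\vartheta(\lambda-1)^2+\big(\lambda(1+1/k)-1\big)^2<1.\tag{21}$$

Put

$$V=\lambda\sqrt{2\vartheta L},\qquad W=\lambda\sqrt{2L},\qquad m=\Big\lfloor\frac{p_0}{2k}\Big\rfloor,\qquad\nu=\Big\lfloor\frac{n-p_0-1}k\Big\rfloor.$$

*Step 1: the design.* Form groups $g=0,1,\dots,k$. Group $0$, which acts as a checksum, has $km$ informative features and one noninformative feature. Each other group has $m$ informative features, and the remaining $p-p_0-1$ noninformative features are shared among these $k$ groups as evenly as possible.

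Write $a_{gi}$ and $\alpha_{gj}$ for the coefficients of the informative and noninformative features of group $g$, and put $s_g=\sum_j\alpha_{gj}$. Write $\phi_i$ for the coefficients of the other $p_0-2km$ informative features. Define $X$ by listing the coordinates of $X\beta$:

$$\begin{array}{lll}
\text{(i)}&M(a_{gi}+s_g),&1\le g\le k,\ 1\le i\le m;\\
\text{(ii)}&M^2(a_{0r}+s_0),&1\le r\le km;\\
\text{(iii)}&M^2(s_0-s_1-\dots-s_k);&\\
\text{(iv)}&W\sum_j\alpha_{gj}v_j\in\mathbb R^\nu,&1\le g\le k;\\
\text{(v)}&M\phi_i,&1\le i\le p_0-2km.
\end{array}$$

With $t_i=1+i/(km)$, the true coefficients are

$$a^0_{gi}=t_i+V/M\ \ (g\ge1),\qquad a^0_{0r}=k+r/(km),\qquad\phi^0_i=1,\qquad\alpha^0_{gj}=0.$$

*Step 2: the degree of separation.* Fix $(n,p,p_0)$ and let $M$ be large. The constants in this step do not depend on $M$. Let $\beta$ be supported in $B\ne A_0$ with $|B|\le p_0$. To verify (2), we may assume $\|X(\beta-\beta^0)\|^2\le p_0dL$. Then $B$ contains all the features in (v).

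If $B$ omits the informative feature $(g,i)$, then $s_g=a^0_{gi}+O(M^{-1})$, and the error is $O(M^{-2})$ when $g=0$. Within a group, the true informative coefficients exceed one and are spaced $1/(km)$ apart. So each group loses at most one informative feature, and a group that loses one must gain a noninformative feature. Since $|B|\le p_0$, each group is either unchanged, with $s_g=0$, or has exactly one feature exchanged, with $s_g>1$.

Some group is changed, so (iii) forces group $0$ to be changed. Then $s_0>k$. For $g\ge1$ we have $s_g\le1+1/k+O(M^{-1})$, and $(k-1)(1+1/k)<k$. So (iii) forces every group to be changed, and $|A_0\setminus B|=k+1$.

Let $r,i_1,\dots,i_k$ be the omitted indices. By (i)–(iii), $(\sum_gi_g-r)/(km)=O(M^{-1})$, so $r=\sum_gi_g$. Thus $a^0_{0r}=\sum_gt_{i_g}$, and (ii) and (iii) give

$$\sum_{g=1}^kM(s_g-a^0_{gi_g})=M\Big(\sum_{g=1}^ks_g-a^0_{0r}\Big)-kV=-kV+O(M^{-1}).$$

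By the Cauchy–Schwarz inequality, the coordinates (i) contribute at least $kV^2-O(M^{-1})$ to $\|X(\beta-\beta^0)\|^2$. The coordinates (iv) contribute $W^2\sum_{g\ge1}s_g^2\ge kW^2$. By the first inequality in (21), the total exceeds $(k+1)dL$ for large $M$. This proves (2).

*Step 3: a better fitting set.* Let $\epsilon_{gi}$, $\epsilon_{0r}$ and $\xi_g$ be the noise in (i), (ii) and (iv). For $1\le g\le k$, let $i_g$ minimize $\epsilon_{gi}$, and let $j_g$ maximize $v_j^T\xi_g$ over the noninformative features of the group. Since $\log m\sim\vartheta L$, and by Lemma 1,

$$\epsilon_{gi_g}=-(1+o_P(1))\sqrt{2\vartheta L},\qquad v_{j_g}^T\xi_g=(1+o_P(1))\sqrt{2L}.$$

Put $r=\sum_gi_g\le km$. It is independent of the noise in (ii), so $\epsilon_{0r}=O_P(1)$.

Form $B$ by replacing $(g,i_g)$ with the noninformative feature $j_g$ for each $g\ge1$, and $(0,r)$ with the noninformative feature of group $0$. Give the new features the coefficients $t_{i_g}$ and $a^0_{0r}$, so that coordinate (iii) vanishes. Every informative column is a multiple of its own coordinate vector, so the retained informative features can fit their coordinates of $Y$ exactly. Therefore

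$$\begin{aligned}\mathrm{RSS}(B)-\mathrm{RSS}(A_0)&\le\epsilon_{0r}^2+\sum_{g=1}^k\Big[(V+\epsilon_{gi_g})^2+W^2t_{i_g}^2-2Wt_{i_g}v_{j_g}^T\xi_g\Big]\\&=2L\sum_{g=1}^k\Big[\vartheta(\lambda-1)^2+(\lambda t_{i_g}-1)^2-1\Big]+o_P(L).\end{aligned}$$

This bound does not involve $M$. Since $1<t_{i_g}\le1+1/k$, the second inequality in (21) makes it negative with probability tending to one. □

**Proof of Theorem 5** Every vector with at most $p_0$ nonzero coordinates is feasible for (6), whatever $\tau$ is. So (B) follows from (5).

For (A), work on the event on which (20) holds with $t=\sqrt L$. Require also that $|x_j^T(I-P_U)\epsilon|\le\sqrt{6nkL}$ for all columns $x_j$, all $k\ge1$, and all $U\supset A_0$ with $|U\setminus A_0|\le k$. This requirement fails with probability at most $\sum_{k\ge1}2p^{1-2k}\to0$.

Let $B=\{j:|\hat\beta^T_j|>\tau\}$ and $w=\sum_{j\notin B}\hat\beta_j^Tx_j$. The constraint gives $|B|\le p_0$ and $\sum_{j\notin B}|\hat\beta^T_j|\le(p_0-|B|)\tau$. If $B=A_0$, then $\hat\beta^T$ is supported on $A_0$ and equals $\hat\beta^{ol}$.

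Otherwise put $k=|A_0\setminus B|\ge\max(1,p_0-|B|)$ and $U=A_0\cup B$. Since $k\le p_0$, the condition on $\tau$ gives $\|w\|=o(\sqrt{kL})$ and $|w^T(I-P_U)\epsilon|=o(kL)$, uniformly. Comparing $\hat\beta^T$ with the feasible $\hat\beta^{ol}$ yields

$$\|(P_U-P_B)(Y-w)\|^2\le\|(P_U-P_{A_0})\epsilon\|^2+2|w^T(I-P_U)\epsilon|.$$

Thus (19) holds with an added term $o(\sqrt{kL})$. For large $p$ this contradicts (20), because $d>d_{L_0}(\vartheta)$. □
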